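# The Price of Continuity in End-to-End Learning: Scenario Forecasts for Strictly Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end learning makes contextual stochastic optimization tractable by training a network to output a point forecast, or a few weighted scenarios, in place of a distribution. Classical results say how many scenarios reproduce the optimal decision at one context. A network, however, must choose its scenarios continuously across all contexts. We determine the cost of this requirement for strictly convex problems with $n$ decisions, $p$ features and a compact convex scenario set, measuring decision error at the worst context. Arbitrary accuracy is always attainable with $n+\min\{p,n\}$ scenarios, and some two-stage problems require $n+\min\{p,n-1\}$. For $\alpha$-strongly convex costs with gradient variance at most $\sigma^2$, and no restriction on $n$, the minimax error with $K>p$ scenarios is, within a factor of ten,
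$$\frac{\sigma}{\alpha}\sqrt{\min\Big\{1,\ \frac{4}{K-p}\ln\frac{2(K+1)}{K-p}\Big\}}.$$
With $K\le p$ the error can be arbitrarily large, even when every context has an exact point forecast. Finally, with $n+p+2$ scenarios, every continuous forecast can be deformed into a near-optimal one with an arbitrarily small increase in regret along the way.

## 1. Introduction

Many operational decisions are made after observing features and before observing demand. The ideal decision solves a stochastic program under the conditional distribution of demand. This program is often too expensive to solve at every training step, so one trains a model to output a small substitute for the distribution and judges it by the decision it induces.

For example, in the newsvendor problem the right quantile, treated as a certain demand, induces the optimal order. Cristian et al. (2025) show that a point forecast is enough for every loss-type objective. In that class the optimal decision itself serves as the forecast, so the forecast is as regular as the decision.

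Outside that class, several scenarios may be needed. For a fixed context, Carathéodory's theorem gives $n+1$ scenarios, and sampling gives error $\sigma/(\alpha\sqrt K)$ with $K$ scenarios. Neither statement says that a network can produce them. The chosen scenarios may jump as the context moves, and a continuous model must pass through intermediate forecasts, which can induce poor decisions. The standard repair is to patch local solutions together with a partition of unity, which multiplies the number of scenarios by $p+1$.

We show that the price of continuity is essentially additive in $p$. Throughout, costs are strictly convex, the scenario set is compact and convex, the conditional distribution varies continuously, and error is measured at the worst context. The contributions are as follows.

1) **Forecasts of Arbitrary Accuracy:** A continuous forecast with $n+\min\{p,n\}$ weighted scenarios can achieve any positive tolerance (Theorem 1). So $2n$ scenarios always suffice, whatever the number of features or uncertain parameters. Some problems need $n+\min\{p,n-1\}$ (Theorem 5). The bound is exact for $p<n$ and within one scenario otherwise.

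2) **The Optimal Rate for Large Problems:** For strongly convex costs with bounded gradient variance, we determine the dimension-free minimax error up to a constant (Theorems 3 and 6). For $\delta\le1/20$, error $\delta\sigma/\alpha$ takes
$$p+\Theta\big(\delta^{-2}\log(2+p\delta^2)\big)$$
scenarios in the worst case.

3) **Point Forecasts versus Continuous Point Forecasts:** There are problems in which every context has an exact point forecast, yet every continuous forecast with at most $p$ scenarios has large error (Theorem 6).

4) **Training Paths:** With $n+p+2$ scenarios, no barrier of positive height separates a forecast from the near-optimal ones in the space of continuous forecasts (Theorem 4).

### 1.1 Some Related Literature

**Point forecasts and few scenarios.** Homem-de-Mello et al. (2024) obtain single-scenario representations for a class of two-stage problems with fixed recourse. Schutte et al. (2025) study which simplified decision problems are sufficient for decision-focused learning. Liu (2026) reviews examples, due to Er and Liu, in which no point forecast works. Islip et al. (2025) learn maps from contexts to small scenario sets. You et al. (2026) build local scenario models on charts and study when $d+1$ shared scenarios are sufficient and minimal on a chart of dimension $d$. Our question concerns one continuous model on the whole feature set. To our knowledge, sharp bounds for it were not known.

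**Sparse convex combinations.** The pointwise rate $K^{-1/2}$ is Maurey's lemma (Pisier 1981). Our rate has the form of the Gelfand width estimates of Garnaev and Gluskin (1984) and Carl and Pajor (1988). Our lower bound uses a standard polytope with few vertices and large inradius from that area. Continuity as a constraint on nonlinear approximation goes back at least to DeVore et al. (1989).

**Topological and rounding tools.** Continuous selection over finite-dimensional spaces was developed by Michael (1956). Lemma 3 is a standard general-position fact, related to the stable rank theorem of Vaserstein (1971). Theorem 2 adapts to families on a simplex the Morse-theoretic principle behind Andreotti and Frankel (1959): a low-dimensional family can avoid critical points of high index. Its steps along negative curvature resemble those used in discrepancy minimization (Pesenti and Vladu 2023). Lemma 5 is an argument in the style of Knaster et al. (1929).

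**Paper organization:** Section 2 sets up the problem. Section 3 treats arbitrary accuracy. Section 4 develops a sparsification framework and applies it to large problems and to training paths. Section 5 proves the lower bounds.

## 2. End-to-End Learning with Scenario Forecasts

A decision $w\in\mathcal P\subset\mathbb R^n$ has cost $g_u(w)$ in scenario $u\in U$. Given features $x\in X\subset\mathbb R^p$, where $p\ge1$, the scenario has distribution $D_x$.

**Assumption 1.** The set $X$ is compact. The sets $\mathcal P$ and $U$ are compact and convex, and $U$ lies in a Euclidean space of any dimension. The cost is continuous on $\mathbb R^n\times U$ and strictly convex in $w$. The map $x\mapsto D_x$ is weakly continuous.

This assumption is in force throughout. It allows nonsmooth costs. For example, it covers two-stage problems with a strictly convex first-stage cost and a finite, continuous recourse cost that is convex in $w$.

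Let $\mathcal M$ be the compact space of probability measures on $U$ with the weak topology. For $\nu\in\mathcal M$, write
$$G_\nu(w)=\int g_u(w)\,d\nu(u),\qquad w^*(\nu)=\arg\min_{w\in\mathcal P}G_\nu(w).$$
We write $\Delta_N$ for the probability simplex in $\mathbb R^N$. Norms are Euclidean unless marked otherwise.

**Definition 1.** A *$K$-forecast* is a continuous map $f=(\pi,u_1,\dots,u_K):X\to\Delta_K\times U^K$. We call the pair $(\pi_k,u_k)$ its $k$th *slot*. The forecast induces the decision $w_f(x)=w^*\big(\sum_k\pi_k(x)\delta_{u_k(x)}\big)$. We set
$$\operatorname{err}(f)=\max_{x\in X}\|w_f(x)-w^*(D_x)\|,\qquad E_K=\inf_f\operatorname{err}(f),$$
$$\operatorname{Reg}(f,x)=G_{D_x}(w_f(x))-\min_{\mathcal P}G_{D_x}.$$

By compactness and uniqueness of minimizers, $w^*$ is continuous on $\mathcal M$. For the same reason, for each $\epsilon>0$ there is $\beta(\epsilon)>0$ such that, for all $\nu\in\mathcal M$ and $w\in\mathcal P$,
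$$G_\nu(w)\le\min_{\mathcal P}G_\nu+\beta(\epsilon)\quad\Longrightarrow\quad\|w-w^*(\nu)\|<\epsilon. \tag{1}$$

Thus $E_K=0$ exactly when regret can be made uniformly small. By universal approximation (Leshno et al. 1993), $E_K$ is unchanged if we allow only ReLU networks followed by projection onto $\Delta_K\times U^K$.

**Discretization.** Take a net $u_1,\dots,u_N$ of $U$ and a continuous partition of unity $\rho_i$, with $\rho_i$ supported near $u_i$. The weights
$$\lambda_i(x)=\int\rho_i\,dD_x \tag{2}$$
are continuous in $x$. For any continuous $\psi$ on $X\times U$, the sum $\sum_i\lambda_i(x)\psi(x,u_i)$ converges uniformly to $\int\psi(x,u)\,dD_x(u)$ as the net is refined.

The next lemma reduces matching a decision to matching $n$ expectations.

**Lemma 1 (Matching gradients).** *For every $\epsilon>0$ there are $\tau>0$ and a continuous $\varphi:\mathcal M\times U\to\mathbb R^n$ such that, for all $D,\nu\in\mathcal M$, we have $\int\varphi(D,u)\,dD(u)=0$ and*
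$$\Big\|\int\varphi(D,u)\,d\nu(u)\Big\|\le\tau\quad\Longrightarrow\quad\|w^*(\nu)-w^*(D)\|\le\epsilon.$$

*Proof.* Let $\beta=\beta(\epsilon/2)$. Convolve $g$ in $w$ with a narrow smooth kernel. This gives a strictly convex $\tilde g$ with jointly continuous gradient and $|\tilde g-g|\le\beta/4$ on $\mathcal P\times U$. Let $\tilde w=\tilde w(D)$ minimize $\tilde G_D$ on $\mathcal P$, and set
$$\varphi(D,u)=\nabla\tilde g_u(\tilde w)-\nabla\tilde G_D(\tilde w).$$
Choose $\tau$ with $\tau\operatorname{diam}\mathcal P\le\beta/2$.

For $w\in\mathcal P$ we have $\langle\nabla\tilde G_D(\tilde w),w-\tilde w\rangle\ge0$. So the hypothesis on $\nu$ and convexity give $\tilde G_\nu(w)\ge\tilde G_\nu(\tilde w)-\beta/2$. Hence $\tilde w$ is $\beta$-optimal for both $G_\nu$ and $G_D$. Apply (1) twice. ∎

A forecast has a fixed number of slots. We also need to place a changing set of at most $K$ active scenarios into exactly $K$ slots, continuously.

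**Lemma 2 (Packing).** *Let $\lambda:X\to\Delta_N$ and $u_1,\dots,u_N:X\to U$ be continuous, with $|\operatorname{supp}\lambda(x)|\le K$ for all $x$. For $0<\eta<1/(2K)$, there is a $K$-forecast whose measure is within total variation $2K\eta$ of $\sum_i\lambda_i(x)\delta_{u_i(x)}$ for every $x$. Wherever $\lambda_1,\dots,\lambda_K\ge2\eta$, slot $k$ carries $u_k(x)$ with weight proportional to $\lambda_k(x)-2\eta$.*

*Proof.* Put $a_i=\min\{1,\lambda_i/\eta\}$ and $A=\sum_ia_i\in[1,K]$. Cut $(0,K)$ into consecutive open intervals $I_1,\dots,I_N$ of lengths $Ka_i/A$. Let $d_{ik}$ be the distance from $k-\frac12$ to the complement of $I_i$. It is continuous in $x$.

If $\lambda_i\ge\eta$, then $\sum_kd_{ik}>0$. Indeed, if $A<K$, then $I_i$ is longer than one. If $A=K$, then exactly $K$ of the $a_j$ equal one and the rest vanish, so $I_i$ is a unit interval with integer endpoints.

Define $b_{ik}=(\lambda_i-\eta)d_{ik}/\sum_ld_{il}$ when $\lambda_i>\eta$, and $b_{ik}=0$ otherwise. These functions are continuous, and for each $k$ at most one $b_{ik}$ is positive. Fix $u^\circ\in U$. Give slot $k$ the scenario and unnormalized weight
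$$u^\circ+\sum_i\min\{1,b_{ik}/\eta\}(u_i-u^\circ)\in U,\qquad\sum_i(b_{ik}-\eta)_+.$$
A slot of positive weight carries exactly the corresponding $u_i$. The resulting measure is dominated by $\sum_i\lambda_i\delta_{u_i}$ and has mass at least $1-2K\eta$. Normalizing proves the first claim. In the situation of the second claim, $I_k=(k-1,k)$ and $b_{kk}=\lambda_k-\eta\ge\eta$. ∎

## 3. Forecasts of Arbitrary Accuracy

Carathéodory's argument removes a scenario by moving the weights along a kernel vector. With $p$ spare dimensions, an approximate kernel vector can be chosen continuously.

**Lemma 3.** *Let $A:X\to\mathbb R^{n\times m}$ be continuous, with $m\ge n+p$. For every $\eta>0$ there is a continuous unit vector $y(x)$ with $\|A(x)y(x)\|\le\eta$.*

*Proof.* Approximate $A$ on $X$ within $\eta/2$ by a polynomial matrix $\tilde A$. The matrices of rank less than $n$ form a finite union of manifolds of codimension at least $m-n+1>p$. So the matrices $B-\tilde A(x)$, with $B$ rank deficient and $x\in\mathbb R^p$, form a null set.

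Choose $E$ outside this set with $\|E\|\le\eta/2$. The kernels of $\tilde A(x)+E$ form a vector bundle of rank $m-n\ge1$ over $\mathbb R^p$. Since $\mathbb R^p$ is contractible, the bundle is trivial and has a continuous unit section. ∎

**Theorem 1 (Arbitrary accuracy).** *Under Assumption 1, $E_K=0$ for every $K\ge n+\min\{p,n\}$.*

*Proof.* Adding empty slots shows that $E_K$ is nonincreasing in $K$. We first treat $K=n+p$. Fix $\epsilon$, and take $\tau$ and $\varphi$ from Lemma 1. Call
$$\max_x\Big\|\sum_k\pi_k(x)\varphi(D_x,u_k(x))\Big\|$$
the *residual* of a forecast. By (2), some forecast with finitely many slots has residual below $\tau/2$. It suffices to turn any $M$-forecast with $M>n+p$ into an $(M-1)$-forecast with an arbitrarily small increase in residual.

Mix in a small uniform weight so that every $\pi_k(x)$ is positive. Apply Lemma 3 to the map $y\mapsto\sum_ky_k\varphi(D_x,u_k(x))$ on the $(M-1)$-dimensional space $\{\sum_ky_k=0\}$. Set
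$$\pi'(x)=\pi(x)+t(x)y(x),\qquad t(x)=\Big(\max_k\frac{-y_k(x)}{\pi_k(x)}\Big)^{-1}.$$
Then $\pi'$ is continuous, lies in $\Delta_M$, and always has a zero coordinate. Since $t\le\sqrt2$, the residual grows by at most $\sqrt2\eta$. Lemma 2 packs the result into $M-1$ slots at arbitrarily small further cost. Hence $E_{n+p}=0$.

Now suppose $p>n$. We use the optimal decision as the feature. Let $W=\{w^*(D_x):x\in X\}\subset\mathbb R^n$. Cover $W$ by finitely many balls centered at points $w_j=w^*(D_{x_j})$. Take them so small that $|g_u(w)-g_u(w_j)|\le\beta(\epsilon)$ on ball $j$, for all $u$. With a subordinate partition of unity $\chi_j$, define $D'_w=\sum_j\chi_j(w)D_{x_j}$.

The point $w$ is $\beta(\epsilon)$-optimal for each distribution in this mixture, and hence for the mixture. By (1), $\|w^*(D'_w)-w\|<\epsilon$. The first part, applied to the feature set $W$, gives a $2n$-forecast for $D'$ with error below $\epsilon$. Its composition with $x\mapsto w^*(D_x)$ has error below $2\epsilon$. ∎

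## 4. Sparsification Framework

When $n$ is large, we want far fewer than $n$ scenarios, and kernel vectors are no longer available. We instead move the weights so that a potential does not increase. This can be done continuously whenever the potential has more than $p$ directions of negative curvature.

### 4.1 Analytical properties

**Lemma 4 (Continuous descent directions).** *Let $Y\subset\mathbb R^p$ be compact. Let $b:Y\to\mathbb R^d$ be continuous, and let $H(x)$ be a continuous family of symmetric $d\times d$ matrices, each with at least $p+1$ eigenvalues at most $-4c<0$. For every $\tau>0$ there is a continuous unit vector $y(x)$ with*
$$\langle b(x),y(x)\rangle\le\tau,\qquad y(x)^\top H(x)y(x)\le-c.$$

*Proof.* Take a polynomial $\tilde b$ within $\tau/2$ of $b$, and a symmetric polynomial $\tilde H$ within $c$ of $H$ in operator norm. Let $T(x)$ be the positive part of $-\tilde H(x)-2cI$. On $Y$ it has rank at least $p+1$. It is locally Lipschitz in $x$, because the positive part is the projection onto the positive semidefinite cone.

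Consider the vectors $v$ for which $T(x)(v-\tilde b(x))=0$ at some $x\in Y$. Near any point of $Y$, some $(p+1)\times(p+1)$ submatrix of $T(x)$ is invertible. There the equation determines $p+1$ coordinates of $v$ as locally Lipschitz functions of $x$ and the other $d-p-1$ coordinates. So these vectors lie in finitely many locally Lipschitz images of subsets of $\mathbb R^{d-1}$, and they form a null set.

Choose $v$ outside this set with $\|v\|\le\tau/2$, and let $y$ be the normalization of $T(v-\tilde b)$. Since $T\succeq0$, we have $\langle v-\tilde b,y\rangle\ge0$, which gives the first inequality. Since $y$ lies in the range of $T$, we have $y^\top\tilde Hy\le-2c$, which gives the second. ∎

For $S\subset\{1,\dots,N\}$, let $\Delta_S$ be the corresponding face of $\Delta_N$. Its tangent space is $T_S=\{y\in\mathbb R^S:\sum_iy_i=0\}$.

**Theorem 2 (Continuous sparsification).** *Let $X\subset\mathbb R^p$ be compact. Let $\Psi(x,\lambda)$ and its first two derivatives in $\lambda$ be continuous on $X\times\Delta_N$. Suppose that, whenever $|S|>K$, the Hessian $\nabla^2_\lambda\Psi$ restricted to $T_S$ has at least $p+1$ negative eigenvalues throughout $X\times\Delta_S$.*

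*Then, for every continuous $\lambda:X\to\Delta_N$ and every $\eta>0$, there is a continuous $\lambda':X\to\Delta_N$ such that, for all $x$,*
$$|\operatorname{supp}\lambda'(x)|\le K,\qquad\Psi(x,\lambda'(x))\le\Psi(x,\lambda(x))+\eta.$$
*Moreover, $\lambda'(x)=\lambda(x)$ wherever $|\operatorname{supp}\lambda(x)|\le K$.*

*Proof.* We treat the sets $S$ with $|S|>K$ in order of decreasing size. When $S$ is reached, no support of the current map strictly contains $S$. Therefore $Y=\{x:\lambda(x)\in\Delta_S\}$ and $\{x:\operatorname{supp}\lambda(x)\ne S\}$ are closed sets that cover $X$. It suffices to move $\lambda|_Y$ continuously into $\partial\Delta_S$, fixing values already there, with an arbitrarily small increase in $\Psi$. The modified map then glues continuously with the rest.

Let $M=|S|$ and $\mu(\lambda)=\min_{i\in S}\lambda_i$. For small $\gamma>0$, put
$$\tilde\Psi=\Psi+\gamma\sum_{i\in S}\sqrt{\lambda_i}.$$
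We use two operations.

*Boundary push.* The derivative of $\tilde\Psi$ in the direction $\lambda-\mathbf 1/M$ is at most $C-\gamma/(2M\sqrt\mu)$, for a constant $C$. So there is $\delta\in(0,1/M)$ such that $\tilde\Psi$ decreases along rays from the barycenter while $0<\mu\le\delta$. The ray through $\lambda$ meets the boundary at $r(\lambda)=(\lambda-\mu\mathbf 1)/(1-M\mu)$.

Take a continuous $\chi$ with values in $[0,1]$, equal to one for $\mu\le\delta/2$ and zero for $\mu\ge\delta$. The push replaces $\lambda$ by $\lambda+\chi(\mu)(r(\lambda)-\lambda)$, and leaves it unchanged when $\mu\ge\delta$. It is continuous and does not increase $\tilde\Psi$. It fixes the boundary and sends $\{\mu\le\delta/2\}$ into the boundary.

*Curvature step.* The term added to $\Psi$ is concave. So on the compact set $Y\times\{\mu\ge\delta/16\}$, the Hessian of $\tilde\Psi$ on $T_S$ has $p+1$ eigenvalues at most $-4c$, for some $c>0$. Choose $\rho\le\delta/16$ so small that, on this set, the Hessian changes by at most $c/2$ when $\lambda$ moves by at most $\rho$.

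Apply Lemma 4 on $\{x\in Y:\mu(\lambda(x))\ge\delta/8\}$ to the gradient and Hessian at the current $\lambda(x)$, with $\tau=c\rho/8$. Take a continuous $\theta$ with values in $[0,1]$, equal to zero for $\mu\le\delta/8$ and one for $\mu\ge\delta/4$. The step replaces $\lambda(x)$ by $\lambda(x)+\theta\rho\,y(x)$. The new map is continuous. By Taylor's theorem, $\tilde\Psi$ changes by at most
$$\frac{c\rho^2}{8}\theta-\frac{c\rho^2}{4}\theta^2. \tag{3}$$

A *round* is a curvature step followed by a boundary push. Fix $x$. If a round starts with $\mu\ge\delta/4$, then (3) shows that $\tilde\Psi$ falls by at least $c\rho^2/8$. Otherwise $\mu\le\delta/2$ after the step, so the push sends the point to the boundary, where it stays. In that last round $\tilde\Psi$ rises by at most $c\rho^2/8$.

Since $\tilde\Psi$ is bounded, a number of rounds independent of $x$ brings every point to the boundary. The total increase in $\Psi$ is at most $\gamma\sqrt M+c\rho^2/8$. Choosing first $\gamma$ and then $\rho$ makes this arbitrarily small. Values with support of size at most $K$ are never moved. ∎

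### 4.2 Forecasts for large problems

**Assumption 2.** The cost is $\alpha$-strongly convex and differentiable in $w$, with jointly continuous gradient. With $w_x=w^*(D_x)$,
$$\mathbb E_{u\sim D_x}\|\nabla g_u(w_x)-\nabla G_{D_x}(w_x)\|^2\le\sigma^2\qquad\text{for all }x\in X.$$

For $K>p$, define
$$\Gamma(K,p)=\min\Big\{1,\ \frac4{K-p}\ln\frac{2(K+1)}{K-p}\Big\}.$$

**Theorem 3 (Dimension-free error).** *Under Assumptions 1 and 2, for every $K>p$,*
$$E_K\le\frac\sigma\alpha\sqrt{\Gamma(K,p)}.$$

*Proof.* Let $\varphi(x,u)=\nabla g_u(w_x)-\nabla G_{D_x}(w_x)$. For $w=w^*(\nu)$, strong convexity and the two optimality conditions give
$$\alpha\|w_x-w\|^2\le\langle\nabla G_\nu(w_x)-\nabla G_\nu(w),w_x-w\rangle\le\Big\langle\int\varphi(x,u)\,d\nu(u),\,w_x-w\Big\rangle.$$
So the decision error is at most $\|\int\varphi\,d\nu\|/\alpha$.

Fix $\gamma>0$ and write $\varphi_i=\varphi(x,u_i)$. Choose the net in (2) so that, for all $x$,
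$$\Big\|\sum_i\lambda_i(x)\varphi_i\Big\|^2\le\gamma,\qquad\sum_i\lambda_i(x)\|\varphi_i\|^2\le\sigma^2+\gamma.$$
By Lemma 2, it suffices to find a continuous $\lambda'$, with supports of size at most $K$, for which $\|\sum_i\lambda'_i\varphi_i\|^2\le\sigma^2\Gamma+o(1)$ uniformly as $\gamma\to0$.

For the first term of $\Gamma$, use $\Psi=\sum_i\lambda_i\|\varphi_i\|^2-\gamma\|\lambda\|^2$. Its Hessian is negative definite, and $\dim T_S\ge K\ge p+1$ when $|S|>K$. Theorem 2 with $\eta=\gamma$ gives
$$\Big\|\sum_i\lambda_i'\varphi_i\Big\|^2\le\sum_i\lambda_i'\|\varphi_i\|^2\le\sigma^2+3\gamma.$$

For the second term, set
$$k=K-p,\qquad a=\frac{k}{2(K+1)},\qquad b=\frac k2,\qquad\kappa=\frac2b\ln\frac1a=\frac4k\ln\frac{2(K+1)}k.$$
Choose a continuous $\psi\ge0$ on $[0,\infty)$ that equals $2/(a+bt)$ while $a+bt\le1$ and then falls to zero so quickly that $\int\psi\le\kappa+\gamma$. Define $h$ by $h(0)=0$ and $h'(t)=\int_t^\infty\psi$. Then $h''=-\psi$ and $0\le h(t)\le(\kappa+\gamma)t$. With $s_i=\|\varphi_i\|^2+\gamma$, the potential is
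$$\Psi(x,\lambda)=\Big\|\sum_i\lambda_i\varphi_i\Big\|^2+\sum_is_i\,h(\lambda_i).$$

We check its curvature on a face with $M=|S|\ge K+1$. Half its Hessian is the quadratic form
$$q(y)=\Big\|\sum_iy_i\varphi_i\Big\|^2-\frac12\sum_is_i\psi(\lambda_i)y_i^2.$$
Let $\omega_i=a+b\lambda_i$ and $I=\{i\in S:\omega_i\le1\}$. For $y$ supported on $I$, substitute $y_i=\zeta_i\sqrt{\omega_i/s_i}$. Then $q=\zeta^\top C\zeta-\|\zeta\|^2$, where $C$ is the Gram matrix of the vectors $\varphi_i\sqrt{\omega_i/s_i}$.

At most $\operatorname{tr}C$ eigenvalues of $C$ are at least one. Also $C_{ii}<\omega_i$ for $i\in I$, and $1<\omega_i$ for $i\in S\setminus I$. So $q$ is negative definite on a subspace of $\mathbb R^S$ of codimension at most
$$\operatorname{tr}C+|S\setminus I|<\sum_{i\in S}\omega_i=aM+b=k+a(M-K-1)\le M-p-1.$$
This subspace has dimension at least $p+2$, and it meets $T_S$ in dimension at least $p+1$.

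Theorem 2 with $\eta=\gamma$ now gives
$$\Big\|\sum_i\lambda'_i\varphi_i\Big\|^2\le\Psi(x,\lambda')\le\Psi(x,\lambda)+\gamma\le(\kappa+\gamma)(\sigma^2+2\gamma)+2\gamma.$$
Let $\gamma\to0$. ∎

The bound also holds for nondifferentiable $\alpha$-strongly convex costs that are $\sigma$-Lipschitz on a neighborhood of $\mathcal P$. Indeed, the smoothed cost from Lemma 1 satisfies Assumption 2, and by (1) smoothing changes all decisions by a uniformly small amount.

### 4.3 Training paths

Treating time as one more feature gives a statement about the training landscape.

**Theorem 4 (No barriers).** *Under Assumption 1, let $K\ge n+p+2$. For every $K$-forecast $f_0$ and every $\epsilon>0$, there is a jointly continuous family of $K$-forecasts $(f_s)_{s\in[0,1]}$, starting at $f_0$, such that for all $x$ and all $r\le s$,*
$$\operatorname{Reg}(f_s,x)\le\operatorname{Reg}(f_r,x)+\epsilon,\qquad\operatorname{Reg}(f_1,x)\le\epsilon.$$

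*Proof.* Choose $\epsilon'$ so that decisions within $\epsilon'$ have costs within $\epsilon/4$ in every scenario. Let $\hat D_x$ be a discretization (2) with $|G_{\hat D_x}-G_{D_x}|\le\epsilon/4$ on $\mathcal P$.

Write $f_0=(\pi,u_1,\dots,u_K)$. For small $\gamma>0$, let $\pi^\circ_k=(1-\gamma)\pi_k+\gamma/K$. Define
$$D_{x,s}=(1-s)\sum_k\pi^\circ_k(x)\delta_{u_k(x)}+s\hat D_x,\qquad w_s=w^*(D_{x,s}).$$
For $r<s$, multiply $G_{D_{x,r}}(w_r)\le G_{D_{x,r}}(w_s)$ by $1-s$, multiply $G_{D_{x,s}}(w_s)\le G_{D_{x,s}}(w_r)$ by $1-r$, and add. This gives $G_{\hat D_x}(w_s)\le G_{\hat D_x}(w_r)$.

List the atoms of $D_{x,s}$ with $u_1(x),\dots,u_K(x)$ first and the net points after them. Let $\lambda(x,s)$ be their weights. Take $\varphi$ from Lemma 1 with tolerance $\epsilon'$, and put $\varphi_i=\varphi(D_{x,s},u_i)$. Then $\sum_i\lambda_i\varphi_i=0$.

For small $\gamma'>0$, consider $\Psi=\|\sum_i\lambda_i\varphi_i\|^2-\gamma'\|\lambda\|^2$. If $|S|>K$, its Hessian is negative definite on $\{y\in T_S:\sum_iy_i\varphi_i=0\}$, which has dimension at least $K-n\ge p+2$. So Theorem 2 applies on $X\times[0,1]\subset\mathbb R^{p+1}$. Follow it by Lemma 2 with $\eta\le\gamma/(2K)$. For small enough tolerances, we obtain a path of $K$-forecasts whose decisions are within $\epsilon'$ of $w_s$.

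At $s=0$, Theorem 2 changes nothing. By the last claim of Lemma 2, the path starts with the scenarios of $f_0$ and with weights within $O(\gamma)$ of $\pi^\circ$. Prepend the linear interpolation from $\pi$ to these weights. If $\gamma$ is small, the decisions along it are within $\epsilon'$ of $w_0$.

The true expected cost along the path is therefore within $\epsilon/2$ of the nonincreasing quantity $G_{\hat D_x}(w_s)$. That quantity ends within $\epsilon/4$ of $\min_{\mathcal P}G_{D_x}$. Both claims follow. ∎

## 5. Lower Bounds from Two-Stage Stochastic Optimization

Let $v_1,\dots,v_M\in\mathbb R^m$ have norm at most one, and let $V$ be the matrix with these columns. We allow $m=0$. The feature set in our examples is the polytope
$$Q=\{x\in\Delta_M:Vx=0\}.$$
Whenever $\dim Q\le p$, we identify $Q$ affinely with a subset of $\mathbb R^p$.

### 5.1 A topological obstruction

**Lemma 5.** *Suppose that $\operatorname{conv}\{v_i\}$ contains the ball of radius $r>0$ about the origin. Then $\dim Q=M-1-m$. Let $y:Q\to\Delta_M$ be continuous, with $\operatorname{supp}y(x)\subset\operatorname{supp}x$ and $\|Vy(x)\|<r$ for all $x$. Then $y(x)$ has full support for some $x$.*

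*Proof.* Every $z$ with $\|z\|<r$ is a convex combination of the $v_i$ with all weights positive. These weights can be chosen locally as affine functions of $z$. A partition of unity gives a continuous, strictly positive $\xi(z)\in\Delta_M$ with $V\xi(z)=z$.

In particular, $Q$ is a convex body in $\xi(0)+L$, where $L=\{y:Vy=0,\ \sum_iy_i=0\}$ has dimension $M-1-m$. Its relative boundary is $Q\cap\partial\Delta_M$.

Suppose that $y(x)$ never has full support. For $t\in[0,1]$, put
$$y_t(x)=(1-t)x+ty(x),\qquad F_t(x)=y_t(x)-\xi(Vy_t(x))\in L.$$
Then $F_1$ has no zero on $Q$. If $L=\{0\}$, this is already a contradiction.

Otherwise, for $x\in\partial Q$ the vector $y_t(x)$ has a zero coordinate, so $F_t(x)\ne0$. The map $F_0(x)=x-\xi(0)$ has Brouwer degree one at the origin. By homotopy invariance so does $F_1$, and hence $F_1$ has a zero. ∎

### 5.2 The two-stage problem

We now construct a problem that forces any accurate forecast to obey the support condition of Lemma 5. The cost does not depend on the features, and the forecast may use any scenario in a convex set.

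The decision is $w=(z,t)\in\mathbb R^{n-1}\times\mathbb R$, with $n-1\ge m$. Think of $z$ as a production plan and $t$ as a reserve. Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^{n-1}$, and let a prime denote projection onto them.

Let $Z:Q\to\mathbb R^{n-1}$ be affine and injective. Let $\Lambda:\mathbb R^{n-1}\to\mathbb R^M$ be an affine left inverse of $Z$, with Lipschitz constant $\|\Lambda\|$. Fix $0<\gamma\le1/(2M)$ and $B=8/\gamma^3$. Set
$$\lambda_i(x)=\frac{(x_i-\gamma)_+}{\sum_j(x_j-\gamma)_+},\qquad s(x)=Z(x)-V\lambda(x),\qquad U=\Delta_M\times\operatorname{conv}s(Q).$$
Note that $\|\lambda(x)-x\|_1\le2M\gamma$. For a scenario $u=(\kappa,s)$, define
$$c(z,\kappa)=1-\|\kappa\|^2+\sum_i\kappa_i\big(\gamma-\Lambda_i(z)\big)_+^2,$$
$$g_u(z,t)=\tfrac12\|z-V\kappa-s\|^2+\tfrac12t^2+\tfrac12\big(Bc(z,\kappa)-t\big)_+^2. \tag{4}$$
The last term is the recourse cost of buying, at quadratic cost, the part of a requirement $Bc(z,\kappa)$ that the reserve does not cover.

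With $e_i$ the vertices of $\Delta_M$, let
$$D_x=\sum_i\lambda_i(x)\,\delta_{(e_i,s(x))}.$$
The cost (4) is continuously differentiable and $1$-strongly convex. We take $\mathcal P$ to be a ball containing the unconstrained minimizer of every $G_\nu$.

If $\lambda_i(x)>0$, then $c(Z(x),e_i)=0$. Hence $w^*(D_x)=(Z(x),0)$. The scenario gradients at this point are $(V\lambda(x)-v_i,0)$. So Assumptions 1 and 2 hold with $\alpha=\sigma=1$, and with $\sigma=0$ if $m=0$.

**Proposition 1.** *Let $\zeta=\max_Q\|Z(x)'\|$, and let $C_0=B\max\|\nabla_{z'}c\|$, where the maximum is over $\mathcal P\times\Delta_M$. Suppose that a $K$-forecast has error at most $\epsilon$, where $\epsilon\le1$ and $\epsilon\|\Lambda\|\le\gamma/4$. Then there is a continuous $y:Q\to\Delta_M$ with $|\operatorname{supp}y(x)|\le K$, with $\operatorname{supp}y(x)\subset\operatorname{supp}x$, and with*
$$\|Vy(x)\|\le(1+C_0)\epsilon+2\zeta+4M\gamma.$$

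*Proof.* Fix $x$. Let the slots have weights $\pi_k$ and scenarios $(\kappa_k,s_k)$, with weighted means $\bar\kappa$ and $\bar s$. Let $(z,t)$ be the induced decision, and put $c_k=c(z,\kappa_k)$.

Stationarity in $t$ gives $t=\sum_k\pi_k(Bc_k-t)_+$. Since $t\le\epsilon\le1$,
$$\sum_k\pi_kc_k\le2t/B\le\gamma^3/4. \tag{5}$$
Stationarity in $z'$ then gives $\|z'-V\bar\kappa-\bar s'\|\le C_0t$. We also have $\|z'\|\le\epsilon+\zeta$ and $\|\bar s'\|\le\zeta+2M\gamma$. Therefore
$$\|V\bar\kappa\|\le(1+C_0)\epsilon+2\zeta+2M\gamma. \tag{6}$$

Define
$$\tilde y_i(x)=\min\{1,4x_i/\gamma\}\sum_k\pi_k(2\kappa_{ki}-1)_+.$$
This is continuous in $x$, vanishes when $x_i=0$, and is at most $\bar\kappa_i$. Each slot contributes to at most one coordinate, so $\tilde y$ has at most $K$ nonzero entries.

We bound the missing mass. First,
$$1-\sum_i(2\kappa_i-1)_+\le2(1-\max_i\kappa_i)\le2(1-\|\kappa\|^2).$$
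Second, if $x_i<\gamma/4$, then $\Lambda_i(z)\le\gamma/2$, and so $(\gamma-\Lambda_i(z))_+^2\ge\gamma^2/4$. With (5), these give
$$1-\sum_i\tilde y_i\le\sum_k\pi_k\Big[2(1-\|\kappa_k\|^2)+\sum_{i:\,x_i<\gamma/4}\kappa_{ki}\Big]\le\frac4{\gamma^2}\sum_k\pi_kc_k\le\gamma.$$
So the normalization $y$ of $\tilde y$ satisfies $\|y-\bar\kappa\|_1\le2\gamma$. Combine this with (6). ∎

### 5.3 Matching lower bounds

**Theorem 5 (Scenarios needed for arbitrary accuracy).** *Let $n\ge2$ and $q=\min\{p,n-1\}$. There is a problem of the form (4), with $n$ decisions and $p$ features, for which $E_K>0$ whenever $K<n+q$.*

*Proof.* Take $m=n-1$ and $M=n+q$. Choose the $v_i$ so that their convex hull contains a ball of radius $r\in(0,1]$ about the origin. Then $\dim Q=q\le m$, so there is an injective affine $Z:Q\to\mathbb R^m$ with $\zeta\le r/8$.

Put $\gamma=r/(16M)$. Choose $\epsilon>0$ small enough for Proposition 1, and with $(1+C_0)\epsilon<r/2$. A $K$-forecast with error at most $\epsilon$ gives a map $y$ that satisfies the hypotheses of Lemma 5. Some $y(x)$ has full support, so $K\ge M$. ∎

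The failure is not confined to a null set of contexts. Let features be uniform on $Q$, and let an $L$-Lipschitz forecast have $K<n+q$ slots, where $L\ge1$. The decision is uniformly continuous on $\Delta_K\times U^K$, and $w^*(D_x)$ is uniformly continuous on $Q$. So the error exceeds $E_K/2$ within a distance of order $1/L$ of the worst context. By strong convexity, the expected regret is at least $cL^{-q}$, where $c>0$ depends only on the problem.

**Theorem 6 (Optimality of the rate).** *Let $p,K\ge1$ and $\alpha>0$. The following hold for problems that satisfy Assumptions 1 and 2 and have $n\le4K+1$ decisions.*

*(a) If $K>p$, then for every $\sigma>0$ there is a problem with $E_K\ge\frac{\sigma}{10\alpha}\sqrt{\Gamma(K,p)}$.*

*(b) If $K\le p$, then there are problems with $\sigma=0$ and $E_K$ arbitrarily large. In these problems, every scenario in the support of $D_x$ is an exact point forecast at $x$.*

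*Proof.* Replacing $g_u(w)$ by $\alpha\rho^2g_u(w/\rho)$, and $\mathcal P$ by $\rho\mathcal P$, multiplies the strong convexity constant by $\alpha$, gradients by $\alpha\rho$, and errors by $\rho$. So it suffices to prove (a) with $\alpha=\sigma=1$, and (b) with $E_K\ge1$.

Use (4) with $z=(z',z'')\in\mathbb R^m\times\mathbb R^M$ and
$$Z(x)=(0,4x/\gamma),\qquad\Lambda(z)=\gamma z''/4.$$
Then $\zeta=C_0=0$ and $\|\Lambda\|=\gamma/4$. By Proposition 1, a forecast with error at most $\epsilon\le1$ yields a map $y$ with
$$\|Vy(x)\|\le\epsilon+4M\gamma. \tag{7}$$
We are free to take $\gamma$ as small as we like.

For (b), take $m=0$ and $M=K+1$, so that $Q=\Delta_{K+1}$ has dimension $K\le p$. By Lemma 5, the map $y$ would have $K+1$ nonzero entries somewhere, which is impossible. Hence $E_K\ge1$. Every scenario in the support of $D_x$ has zero gradient at $w^*(D_x)$, so it induces that decision by itself.

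For (a), let $k=K-p$ and $\Gamma=\Gamma(K,p)$. There are two cases.

*Case 1: $K+1\ge3k$.* Take $m=k$, $M=K+1$ and $\ell=\lfloor\log_3(M/k)\rfloor\ge1$. Split $\mathbb R^k$ into $b=\lceil k/\ell\rceil$ coordinate blocks of dimension at most $\ell$. In each block, choose a maximal set of unit vectors with pairwise distances greater than one. By comparing volumes, it has at most $3^\ell$ elements. By maximality, every unit vector of the block has inner product at least $1/2$ with one of them.

There are at most $k3^\ell\le M$ vectors in all. Repeat some of them to obtain exactly $M$. Every unit vector of $\mathbb R^k$ has norm at least $b^{-1/2}$ in some block. So the convex hull contains the ball of radius $r=1/(2\sqrt b)$.

We have $b\le\max\{1,2k/\ell\}$ and $\ln(2M/k)\le\ln2+(\ell+1)\ln3\le3\ell$. Therefore
$$r^2\ge\min\Big\{\frac14,\frac{\ell}{8k}\Big\}\ge\frac\Gamma{96}.$$
Also $\dim Q=K-k=p$. If the error were at most $\sqrt\Gamma/10$, then (7) would give $\|Vy\|<r$ for small $\gamma$. Lemma 5 would then force $K+1$ nonzero entries, a contradiction.

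*Case 2: $K+1<3k$.* Here $\Gamma\le4\ln6/k\le22/K$. Take $m=M=2K$ and $v_i=e_i-\mathbf 1/(2K)$, so that $Q$ is a single point. Every $y\in\Delta_M$ with at most $K$ nonzero entries satisfies
$$\|Vy\|^2=\|y\|^2-\frac1{2K}\ge\frac1{2K}\ge\frac\Gamma{44}.$$
For small $\gamma$, this contradicts (7) with $\epsilon=\sqrt\Gamma/10$.

In every case, $n=m+M+1\le4K+1$. ∎

**Corollary 1.** *Let $0<\delta\le1/20$ and $\sigma>0$. Over all problems with $p$ features that satisfy Assumptions 1 and 2, with $n$ unrestricted, the least $K$ that guarantees error at most $\delta\sigma/\alpha$ is $p+\Theta(\delta^{-2}\log(2+p\delta^2))$.*

*Proof.* Put $T=\delta^{-2}$, $\ell=\ln(2+p/T)$ and $k=K-p$. If $k\ge9T\ell$, then $\ln(2(K+1)/k)\le\ln(4+2p/T)\le2\ell$. So $\Gamma<\delta^2$, and Theorem 3 applies.

Conversely, Theorem 6 requires $k\ge1$ and $\Gamma\le100\delta^2<1$. Hence $k\ge(T/25)\ln(2+2p/k)$. Suppose $k\le T\ell$. Since $\ell\le\sqrt{2+p/T}$, we have $2+2p/k\ge\sqrt{2+p/T}$. Thus $k\ge T\ell/50$. ∎

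**Conclusions.** The existence of a small forecast at each context does not imply that a network can produce one at all contexts. For strictly convex problems with a compact convex scenario set, we have determined the size of this gap at the worst context. Arbitrary accuracy takes $n+p$ weighted scenarios in the worst case when $p<n$, and never more than $2n$. Under strong convexity and bounded gradient variance, the dimension-free minimax error is of order $(\sigma/\alpha)\sqrt{\Gamma(K,p)}$.

Three limits remain. For $p\ge n$, we have not decided between $2n-1$ and $2n$. The upper bounds do not control the size of the network. Theorem 4 concerns paths of continuous forecasts and does not assert that gradient descent finds them.
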